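# An equivalence theorem for multivariate smoothing spline regression estimates

Claude

*Autonomous unpublished manuscript*

The classical smoothing spline estimate, without truncation, is studied for an arbitrary design distribution on the unit cube. For every order $k\ge2$ with $2k>d$, it is shown to be consistent for all distributions with square-integrable response if and only if the smoothing parameters satisfy $\lambda_n\to0$ and $\liminf n\lambda_n>0$. The convergence is then almost sure. The same condition is necessary and sufficient when $\lambda_n$ is the lower end of the range searched by generalized cross-validation. Without a lower end, the errors of cross-validated splines can be unbounded for a fixed bounded distribution. Below an explicit smoothness threshold, truncation improves the rate of convergence by a power of $n$, however the untruncated estimate is tuned. Cubic splines attain the optimal rate under every design down to Lipschitz smoothness and no further.

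*Keywords:* cross-validation; kernel ridge regression; rate of convergence; smoothing splines; strong universal consistency; truncation

## 1. Introduction

Suppose that a random vector $(X,Y)$ with values in $[0,1]^d\times\mathbb R$ and $\mathbf EY^2<\infty$ is observed through independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$. The distribution $\mu$ of $X$ is arbitrary. An estimate $m_n$ of $m(x)=\mathbf E\{Y|X=x\}$ is judged by its $L_2$ error
$$\|m_n-m\|_\mu^2=\int|m_n(x)-m(x)|^2\mu(\mathrm dx).$$

Kohler, Krzyżak and Schäfer (2002) showed that smoothing splines of order $k$ attain nearly optimal rates for every $\mu$, provided that they are truncated. Their Remark 5 gives an example in which the untruncated spline has infinite expected error, and they conclude that truncation is unavoidable. The example, however, rests on an event of exponentially small probability. It leaves open how the spline that is computed in practice behaves on typical samples.

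We answer this question. For bounded data, the truncated spline is consistent whenever $n^{-2k/d}\ll\lambda_n\ll1$. For the untruncated spline of order $k\ge2$ the boundary is $1/n$, in every dimension. On and above this boundary, convergence is almost sure under a second moment condition alone. Below it, the error can tend to infinity along a subsequence, even for bounded noiseless data. Cross-validation can cross the boundary and then fails. The same boundary determines when truncation improves the rate of convergence.

### 1.1. Discussion of related results

Devroye and Krzyżak (1989) proved an equivalence theorem for kernel estimates with bounded responses. Devroye *et al.* (1994) proved strong universal consistency of nearest neighbour estimates. For truncated splines, strong universal consistency is due to Kohler and Krzyżak (2001); see also Györfi *et al.* (2002, Chapters 20 and 21).

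If the penalty is a squared norm, the spline is a kernel ridge estimate. Consistency in mean for $n\lambda_n\to\infty$ then follows from Zhang (2003). The bounds of Mourtada and Rosasco (2022) reach $\lambda_n$ of order $1/n$ when the conditional variance is bounded. Inconsistency is known for interpolation and, under regular designs, for $\lambda_n=O(n^{-2k/d})$ (Rakhlin and Zhai 2019; Haas *et al.* 2023). Barzilai and Shamir (2024) treat all values of $\lambda_n$ under conditions on the eigenfunctions. To our knowledge, both the necessity of $\liminf n\lambda_n>0$ and almost sure convergence at this boundary are new.

If the approximation error is of order $\lambda^s$ with $s<1-d/(2k)$, the rate known for untruncated estimates under general designs is $n^{-s}$, up to logarithms (Lin *et al.* 2020). Faster rates use embedding conditions that restrict the design (Pillaud-Vivien *et al.* 2018; Fischer and Steinwart 2020; Zhang *et al.* 2024), sometimes together with truncation (Steinwart *et al.* 2009). We show that the exponent $s$ is exact, even for a fixed distribution with bounded response.

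Generalized cross-validation was introduced by Craven and Wahba (1979). Its classical optimality theory (Li 1986) concerns the error at the design points and is therefore compatible with our negative results.

### 1.2. Notation

We write $\langle f,g\rangle_n=n^{-1}\sum_{i\le n}f(X_i)g(X_i)$ and $\|f\|_n^2=\langle f,f\rangle_n$, and use the same notation with $Y_i$ in place of $f(X_i)$. Set
$$R_n(f)=\|Y-f\|_n^2,\qquad R^*=\mathbf E|Y-m(X)|^2 .$$
Truncation to $[-L,L]$ is denoted by $T_L$, and the uniform distribution on a set $B$ by $U_B$. A function is $p$-smooth if its derivatives of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$. Constants $c,C>0$ may change from line to line.

### 1.3. Outline of the paper

The estimates are defined in Section 2. Section 3 contains the results and Section 4 their proofs.

## 2. Definition of the estimates

Fix $k\in\mathbb N$ with $2k>d$ and put $\beta=d/(2k)$. Let $W$ be the Sobolev space $W^k([0,1]^d)$, with its Hilbert norm $\|\cdot\|$ scaled so that $\|f\|_\infty\le\|f\|$. Set
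$$J_k^2(f)=\sum_{|\alpha|=k}\frac{k!}{\alpha!}\int_{[0,1]^d}|\partial^\alpha f(x)|^2\,\mathrm dx .$$
As penalty we admit any quadratic form $J^2(f)=J(f,f)$ with
$$cJ_k^2(f)\le J^2(f)\le C\|f\|^2,\qquad f\in W.\tag{1}$$
Examples are $J_k^2$, the thin plate penalty (the integral over $\mathbb R^d$, minimized over extensions of $f$), and the squared norm belonging to a Matérn kernel of smoothness $k-d/2$.

For $\lambda>0$ the smoothing spline is
$$\tilde m_{n,\lambda}\in\arg\min_{f\in W}\{R_n(f)+\lambda J^2(f)\}.$$
Any measurable choice of minimizer is allowed. The fitted values are $H_\lambda(Y_1,\dots,Y_n)^T$, where the matrix $H_\lambda$ depends only on the design and $0\preceq H_\lambda\preceq I$. The value $J(\tilde m_{n,\lambda})$ is non-increasing in $\lambda$. For $g\in W$ and $u=\tilde m_{n,\lambda}-g$, the normal equations give
$$\|u\|_n^2+\lambda J^2(u)=\langle Y-g,u\rangle_n-\lambda J(g,u)\tag{2}$$
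and
$$\|u\|_n^2+\lambda J^2(u)=R_n(g)+\lambda J^2(g)-R_n(\tilde m_{n,\lambda})-\lambda J^2(\tilde m_{n,\lambda}).\tag{3}$$

The generalized and ordinary cross-validation criteria are
$$GCV(\lambda)=\frac{R_n(\tilde m_{n,\lambda})}{(1-\operatorname{tr}H_\lambda/n)^2},\qquad CV(\lambda)=\frac1n\sum_{i=1}^n\frac{|Y_i-\tilde m_{n,\lambda}(X_i)|^2}{(1-(H_\lambda)_{ii})^2},$$
with the value $\infty$ if a denominator vanishes. A spline is *tuned* by a criterion on a range if its parameter lies in that range and minimizes the criterion there to within $1/n$.

## 3. Main results

The positive part of our first theorem follows from a bound that is uniform in the smoothing parameter. If $\mathbf EY^2<\infty$ and $c>0$, then with probability one
$$\limsup_{n\to\infty}\ \sup_{\lambda\ge c/n}\Big\{\|\tilde m_{n,\lambda}-m\|_\mu^2-18\big(R_n(\tilde m_{n,\lambda})-R^*\big)\Big\}\le0.\tag{4}$$

**Theorem 1.** *Let $k\ge2$, and let $(\lambda_n)$ be a sequence of positive numbers. Let $m_n$ be either $\tilde m_{n,\lambda_n}$ or the spline tuned by GCV on $[\lambda_n,\infty)$. The following statements are equivalent.*

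*(a) $\lambda_n\to0$ and $\liminf_{n\to\infty}n\lambda_n>0$.*

*(b) $\|m_n-m\|_\mu\to0$ almost surely, for every distribution with $X\in[0,1]^d$ and $\mathbf EY^2<\infty$.*

*(c) $\|m_n-m\|_\mu\to0$ in probability whenever $X$ has a density on $[0,1]^d$, $m$ is continuous and $Y=m(X)$.*

*If $\liminf n\lambda_n=0$, there is a distribution as in (c) for which the error tends to infinity almost surely along a deterministic subsequence.*

**Theorem 2.** *In each of the following cases there is a distribution for which the error tends to infinity almost surely along a deterministic subsequence.*

*(a) $k\ge2$, and the spline is tuned by GCV on $(0,\infty)$. The distribution can be taken as in Theorem 1(c).*

*(b) $2k>d+2$, and the spline is tuned by GCV or CV on $(0,\infty)$. One can take $Y=m(X)+\varepsilon$, where $X$ is discrete, $m$ is continuous, and $\varepsilon$ is independent of $X$ with any prescribed bounded centred distribution.*

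To state rates of convergence, let
$$A(\lambda)=\inf_{g\in W}\{\|g-m\|_\mu^2+\lambda J^2(g)\}.$$
For $0<s\le1$, let $\mathcal P_s$ be the class of distributions for which $m$ and $\operatorname{Var}(Y|X)$ are bounded and $A(\lambda)=O(\lambda^s)$.

If $m$ is $p$-smooth with $p\le k$, convolution with a suitable kernel of bandwidth $h\le1$ gives a function $g$ with
$$\|g-m\|_\infty\le Ch^p,\qquad\|g\|\le Ch^{p-k}.\tag{5}$$
Hence $A(\lambda)=O(\lambda^{p/k})$ for every design.

**Theorem 3.** *In (a) and (b), assume $|m|\le L$ and $\operatorname{Var}(Y|X)\le L^2$.*

*(a) For all $n$ and $\lambda>0$, with $C$ independent of the distribution,*
$$\mathbf E\|T_L\tilde m_{n,\lambda}-m\|_\mu^2\le8A(\lambda)+CL^2\,\frac{1+\lambda^{-\beta}}n .$$

*(b) If $1/n\le\lambda_n\le1$, then*
$$\|\tilde m_{n,\lambda_n}-m\|_\mu^2=O_P\big(A(\lambda_n)+\lambda_n^{-\beta}/n\big).$$

*(c) Let $k\ge2$, $0<s<1$ and $b_n\to0$. There is a distribution in $\mathcal P_s$ such that $X$ has a density, $Y=m(X)$, $m$ is $(k-1)s$-smooth, and almost surely*
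$$\inf_{\lambda>0}\|\tilde m_{n,\lambda}-m\|_\mu^2\ge b_nn^{-s}$$
*for all large $n$ in a deterministic subsequence.*

Thus the truncated spline attains the rate $n^{-2ks/(2ks+d)}$ on $\mathcal P_s$. This is the optimal rate of Stone (1982) for $p=ks$. For $k\ge2$, the untruncated spline can attain it if and only if
$$s\ge1-\frac d{2k}.$$
For smaller $s$, its best exponent is exactly $s$, even if $\lambda$ is chosen with knowledge of both the data and the distribution.

For cubic splines we also find the threshold in the classical smoothness scale.

**Theorem 4.** *Let $d=1$, $k=2$, $J=J_2$ and $0<p\le2$. There is a deterministic sequence $(\lambda_n)$ such that*
$$\|\tilde m_{n,\lambda_n}-m\|_\mu^2=O_P\big(n^{-2p/(2p+1)}\big)$$
*for every distribution with $p$-smooth $m$ and bounded conditional variance if and only if $p\ge1$.*

**Remark 1.** Convergence in mean cannot be added to Theorem 1, because of the example of Kohler *et al.* (2002). Our counterexamples develop the idea of that example, a steep line through two close points.

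**Remark 2.** The implication (a)$\Rightarrow$(b) also holds for $k=d=1$, but (c)$\Rightarrow$(a) does not. For $J=J_1$ and $|Y|\le L$ the spline is bounded by $L$. Theorem 3(a) then gives consistency whenever $\lambda_n\to0$ and $n^2\lambda_n\to\infty$.

**Remark 3.** For a Matérn penalty, $\tilde m_{n,c/n}$ is the Gaussian process posterior mean with working noise variance $c$. It is strongly consistent for all distributions considered here. For $k\ge2$, no regularization of smaller order has this property.

**Remark 4.** The proof of Theorem 3(c) applies to every $f\in W$ whose penalty is at most that of the minimal interpolant of the data. When $J$ is a norm, this includes spectral cut-off and early stopped gradient flow.

**Remark 5.** Let $k\ge2$, and let $m$ be $p$-smooth with $p\le k$. By Theorem 3, truncation is unnecessary for the optimal rate if $p\ge k-d/2$, and necessary if $p<k-1-d/2$. The interval in between is left open, except for the case covered by Theorem 4.

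## 4. Proofs

We begin with some preparations and four lemmas. Let $W_\mu$ be the orthogonal complement in $W$ of $\{f:J(f)=\|f\|_\mu=0\}$. Then
$$\|f\|^2\le C_\mu\big(J^2(f)+\|f\|_\mu^2\big),\qquad f\in W_\mu.\tag{6}$$
Otherwise there would be unit vectors in $W_\mu$ for which the bracket tends to zero. By (1) and Rellich's theorem, a subsequence would converge in $W$ to a unit vector of $W_\mu$ with $J(f)=\|f\|_\mu=0$, which is impossible.

Applied to the empirical measure, (6) shows that the spline exists. Almost surely, projection onto $W_\mu$ changes neither the penalized criterion nor the error. In the upper bounds we may therefore assume $\tilde m_{n,\lambda}\in W_\mu$. Since $J(f)=0$ only for polynomials, $W_\mu=W$ if $\mu$ is uniform on a box.

Let $\phi(x)\in W$ represent evaluation at $x$, so that $\|\phi(x)\|\le1$. Put $\gamma=2/(1-\beta)>2$ and
$$\Sigma=\mathbf E\,\phi(X)\otimes\phi(X),\qquad N_\lambda^2(f)=\|f\|_\mu^2+\lambda\|f\|^2,\qquad v_\lambda(x)=\lambda\|(\Sigma+\lambda)^{-1/2}\phi(x)\|^2\le1 .$$

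**Lemma 1.** *For all $\lambda,u>0$, with $C$ independent of $\mu$ and of the data,*
$$\operatorname{tr}H_\lambda\le C(1+\lambda^{-\beta}),\qquad\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\le C\lambda^{-\beta},\tag{7}$$
$$\mu\{v_\lambda>u\}\le C\lambda u^{-\gamma/2},\qquad\int v_\lambda^\gamma\,\mathrm d\mu\le C\lambda.\tag{8}$$

**Proof.** Let $\nu$ be a measure of finite mass $|\nu|>0$. Let $u_1,u_2,\dots$ be finitely many functions that are orthonormal for the form $\int f^2\mathrm d\nu+\lambda J^2(f)$.

Divide the unit cube into $M^d$ equal cubes. Let $V$ consist of the functions that are Lebesgue-orthogonal, on each of these cubes, to all polynomials of degree less than $k$. Then $V$ has codimension at most $CM^d$. The scaled Sobolev inequality gives $\|f\|_\infty^2\le CM^{d-2k}J^2(f)$ on $V$.

After an orthogonal transformation, all but $CM^d$ of the $u_l$ lie in $V$. The squares of those in $V$ sum to at most $CM^{d-2k}/\lambda$ at every point. Taking $M=\lceil(|\nu|/\lambda)^{1/(2k)}\rceil$ gives
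$$\sum_l\int u_l^2\,\mathrm d\nu\le C\big(1+(|\nu|/\lambda)^\beta\big).$$
For the empirical measure this bounds $\operatorname{tr}H_\lambda$.

For the penalty $\|\cdot\|^2$ it bounds $\operatorname{tr}\Sigma_\nu(\Sigma_\nu+\lambda)^{-1}$, where $\Sigma_\nu=\int\phi\otimes\phi\,\mathrm d\nu$. This trace is also at most $|\nu|/\lambda$, and hence at most $C(|\nu|/\lambda)^\beta$. This proves (7).

Now let $\nu$ be the restriction of $\mu$ to $\{v_\lambda>u\}$. Since $\Sigma_\nu\preceq\Sigma$,
$$u|\nu|\le\lambda\operatorname{tr}\Sigma_\nu(\Sigma+\lambda)^{-1}\le C\lambda(|\nu|/\lambda)^\beta .$$
This gives the first part of (8). Integration over $u\in(0,1)$ gives the second. □

It is essential that the next bound contains no factor $\log n$. Related inequalities, based on entropy in the supremum norm, are in van de Geer (2014).

**Lemma 2.** *Let $\kappa_n$ be the smallest $t\ge1$ such that*
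$$\|f\|_\mu^2\le2\|f\|_n^2+\frac tn\|f\|^2\qquad\text{for all }f\in W .$$
*Then $\mathbf P\{\kappa_n>t\}\le Ce^{-ct}$, with constants independent of $n$ and $\mu$.*

**Proof.** We use the following form of the matrix Bernstein inequality. Let $Z_i$ be independent centred symmetric matrices with $Z_i\preceq bI$ and $\sum\mathbf EZ_i^2\preceq V\preceq bI$. If $2\sqrt b\le u\le1$, then
$$\mathbf P\Big\{\sum Z_i\not\preceq uI\Big\}\le4\Big(1+\frac{\operatorname{tr}V}b\Big)e^{-u^2/(3b)}.$$
This follows from Tropp (2015, Theorem 7.7.1) on raising the largest eigenvalue of $V$ to $b$. It extends to operators on $W$ by compression to increasing finite-dimensional subspaces.

Let $t\ge256$, $\lambda=t/n$ and $z(x)=(n(\Sigma+\lambda))^{-1/2}\phi(x)$, so that $\|z\|^2=v_\lambda/t$. For $l\ge0$ set
$$Q_l(x)=z(x)\otimes z(x)\,I_{\{4^{-l-1}<v_\lambda(x)\le4^{-l}\}}.$$
Apply the inequality with
$$Z_i=\mathbf EQ_l(X)-Q_l(X_i),\qquad b=4^{-l}/t,\qquad V=bn\,\mathbf EQ_l(X),\qquad u=u_l=\tfrac18(3/4)^l .$$
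By (8), $\operatorname{tr}V/b\le C2^{l\gamma}$. The exceptional probabilities therefore sum to at most
$$\sum_{l\ge0}C2^{l\gamma}\exp\big(-t(9/4)^l/192\big)\le Ce^{-ct}.$$
Since $\sum u_l=1/2$, outside the exceptional events we have $\|f\|_\mu^2-\|f\|_n^2\le N_\lambda^2(f)/2$ for all $f$. This is the assertion. □

Together with (6), the lemma shows that, with probability tending to one,
$$\|f\|_\mu^2\le3\|f\|_n^2+2C_\mu\frac{\kappa_n}nJ^2(f)\qquad\text{for all }f\in W_\mu.\tag{9}$$

The third lemma says that a function which is steep on a thin slab, and has no more than the natural penalty, must be large away from the slab.

Let $r=k-1\ge1$. Let $\pi$ be the polynomial of degree $r$ that is orthogonal on $[-1,1]$ to all lower degrees and satisfies $\frac12\int_{-1}^1u^r\pi(u)\,\mathrm du=1$. For a cube $B\subset[0,1]^d$, let $t(x)$ be the last coordinate of $x$, measured from the centre of $B$. Set
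$$S=\{x\in B:|t(x)|\le\epsilon\},\qquad G=\{x\in B:w\le t(x)\le2w\},\qquad\Lambda f=\int f\,\pi(t/\epsilon)\,\mathrm dU_S .$$

**Lemma 3.** *Given $B$ and $K>0$, there are $w,c>0$ with the following property. If $0<\epsilon\le w/2$, $\alpha>0$, $J(f)\le K\alpha\epsilon^{-r}$ and $\Lambda f\ge\alpha/2$, then*
$$\int f^2\,\mathrm dU_G\ge c\,\alpha^2\epsilon^{-2r}.$$

**Proof.** Let $F(t)$ be the average of $f$ over the section of $B$ at height $t$. Then $\|F^{(k)}\|_{L_2}\le C_BJ(f)$. Taylor's formula gives
$$|\Lambda f|\le C\epsilon^r\sup_{|t|\le\epsilon}|F^{(r)}(t)|.$$
Integrate $F^{(r)}$ against a smooth probability density supported in $(w,2w)$. Integration by parts shows that $|F^{(r)}|\le C_w\|f\|_{U_G}$ at some point of that interval. The oscillation of $F^{(r)}$ on $[-w,2w]$ is at most $\sqrt{3w}\,\|F^{(k)}\|_{L_2}$. Hence
$$\alpha/2\le CC_BK\sqrt{3w}\,\alpha+CC_w\epsilon^r\|f\|_{U_G}.$$
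Choose $w$ so small that the first term is at most $\alpha/4$. □

The last lemma extends a classical slope bound for cubic spline interpolation to smoothing.

**Lemma 4.** *Let $d=1$, $k=2$ and $J=J_2$. Suppose that $Y_i=m(X_i)$, where $m$ has Lipschitz constant $K$, and that the $X_i$ are not all equal. Then $\|\tilde m_{n,\lambda}'\|_\infty\le3K$ for every $\lambda>0$.*

**Proof.** Extend $f=\tilde m_{n,\lambda}$ linearly to $\mathbb R$, extend $m$ with the same Lipschitz constant, and put $u=f-m$. The function $f$ is a natural cubic spline. The jump of $f'''$ at a design point $x$ is a negative multiple of $u(x)$.

Suppose that $M=\|f'\|_\infty>3K$. Changing signs if necessary, we find $x_0\in[\min X_i,\max X_i]$ with $f'(x_0)=M$. Then $f''(x_0)=0$ and $f'''(x_0\pm)\le0$.

Assume first that $u(x_0)\ge0$. Then $u>0$ immediately to the right of $x_0$. Let $x_1\le\infty$ be the next zero of $u$. On $(x_0,x_1)$ the function $f'''$ is non-positive and non-increasing, so $(M-f'(x))/(x-x_0)^2$ is non-decreasing. If $x_1$ were finite, the mean of $M-f'$ over $(x_0,x_1)$ would be at most $(M-f'(x_1))/3\le2M/3$. This would give
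$$u(x_1)\ge(M/3-K)(x_1-x_0)>0,$$
which is false.

Hence $x_1=\infty$. Since $f'''$ vanishes eventually, it vanishes on $(x_0,\infty)$, and so $x_0=\max X_i$. The jump of $f'''$ at $x_0$ is then non-negative, which forces $u(x_0)=0$.

By reflection, $u(x_0)\le0$ implies $x_0=\min X_i$ and $u(x_0)=0$. In either case both conclusions apply, so $\min X_i=\max X_i$, a contradiction. □

**Proof of Theorem 1.** The implication (b)$\Rightarrow$(c) is trivial. Steps 1–4 prove (4) and (a)$\Rightarrow$(b), with constants that may depend on the distribution. Steps 5 and 6 prove the remaining assertions.

*Step 1.* For $j\ge1$ write $\tau=2^{-j}$, and set
$$g_j=(\Sigma+\tau)^{-1}\mathbf E\{Y\phi(X)\}\in W_\mu,\qquad e_j=\tau\|g_j\|^2 .$$
The function $g_j$ minimizes $\|g-m\|_\mu^2+\tau\|g\|^2$. Therefore $\|g_j\|_\mu\le\|m\|_\mu$, and $g_j\to m$ in $L_2(\mu)$ because $W$ is dense in that space. Also,
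$$\mathbf E\{(Y-g_j(X))\phi(X)\}=\tau g_j .$$

Let $t_l$ be the positive eigenvalues of $\Sigma$, and let $\vartheta_l$ be the coefficients of $m$ in the corresponding orthonormal system of $L_2(\mu)$. Then
$$\sum_je_j=\sum_l\vartheta_l^2\sum_j\frac{2^{-j}t_l}{(t_l+2^{-j})^2}\le4\|m\|_\mu^2.\tag{10}$$

*Step 2.* For $\sigma\in\{0,1\}$ define
$$\zeta_{j,\sigma}=\max_{n<2^{j+1}}\ \sup_{N_\tau(f)\le1}\ \tau\,\Big|\sum_{i\le n,\ i\equiv\sigma\ (\mathrm{mod}\ 2)}(Y_i-g_j(X_i))f(X_i)\Big| .$$
We show that
$$\sum_j\zeta_{j,\sigma}^{2\gamma}<\infty\quad\text{almost surely.}\tag{11}$$

Let $\bar Y=YI_{\{Y^2\le2^j\}}$. Since $\sum_j2^j\mathbf P\{Y^2>2^j\}<\infty$, the Borel–Cantelli lemma allows us to replace $Y_i$ by $\bar Y_i$. Put
$$V=\bar Y-g_j(X),\qquad\xi=V(\Sigma+\tau)^{-1/2}\phi(X).$$
The supremum is now $\tau$ times the norm of a sum of at most $1/\tau$ independent copies of $\xi$, and $\|\xi\|^2=V^2v_\tau(X)/\tau$.

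The means contribute at most
$$\|\mathbf E\xi\|\le\sqrt{e_j}+2^{j/2}\,\mathbf E|Y|I_{\{Y^2>2^j\}}.$$
The last terms sum to at most $C\mathbf EY^2$. By (10), the $2\gamma$-th powers of these bounds are summable.

For the centred sums, let $\rho_j(q)=\tau^{q/2-1}\mathbf E|V|^q$ and $q_0=2\gamma/(\gamma-1)$. Rosenthal's maximal inequality in Hilbert space (Pinelis 1994) gives
$$\begin{aligned}\mathbf E\max_{n\le1/\tau}\Big\|\tau\sum_{i\le n}(\xi_i-\mathbf E\xi)\Big\|^{2\gamma}&\le C\big(\tau\mathbf E\|\xi\|^2\big)^\gamma+C\tau^{2\gamma-1}\mathbf E\|\xi\|^{2\gamma}\\&\le C\rho_j(q_0)^{\gamma-1}+C\rho_j(2\gamma).\end{aligned}$$
The second line uses Hölder's inequality and (8) for the first term, and $v_\tau\le1$ for the second.

For every $q>2$, the bound $\|g_j\|_\infty^2\le e_j/\tau$ yields
$$\rho_j(q)\le C\tau^{q/2-1}\mathbf E|\bar Y|^q+Ce_j^{q/2-1}.$$
The first terms on the right sum over $j$ to at most $C\mathbf EY^2$. Since $(q_0/2-1)(\gamma-1)=1$ and $\gamma-1>1$, (10) shows that $\rho_j(q_0)^{\gamma-1}$ and $\rho_j(2\gamma)$ are summable. This proves (11).

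*Step 3.* The factors in Lemma 2 need not stay bounded along a sample path. We therefore pair each half of the sample with the factor computed from the other half.

Let $K_{j,\sigma}$ be the factor for the $2^{j-1}$ points with $i\le2^j$ and $i\equiv\sigma\pmod2$. Put
$$K_j=\min(K_{j,0},K_{j,1}),\qquad\zeta_j=\zeta_{j,0}+\zeta_{j,1}.$$
The sequences $(K_{j,1-\sigma})_j$ and $(\zeta_{j,\sigma})_j$ are independent. Given the latter, the conditional expectation of $\sum_j(K_{j,1-\sigma}\zeta_{j,\sigma})^{2\gamma}$ is finite almost surely, by Lemma 2 and (11). Also $\mathbf E\sum_jK_j(e_j+2^{-j})<\infty$. Hence, almost surely,
$$K_j\zeta_j\to0,\qquad K_je_j\to0,\qquad K_j2^{-j}\to0.\tag{12}$$

From now on let $2^j\le n<2^{j+1}$. Lemma 2 gives $N_\tau^2(f)\le8\|f\|_n^2+3K_j\tau\|f\|^2$. By (6) and (12), almost surely for all large $n$,
$$N_\tau^2(f)\le9\|f\|_n^2+CK_j\tau J^2(f),\qquad f\in W_\mu.\tag{13}$$

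*Step 4.* Fix $c>0$. Put $\hat f=\tilde m_{n,c/n}$, $u=\hat f-g_j$ and $\Delta^2=\|u\|_n^2+(c/n)J^2(u)$. By (2) and (13),
$$\Delta^2\le\zeta_jN_\tau(u)+C\sqrt{e_j}\,\Delta\le C\big(\sqrt{K_j}\,\zeta_j+\sqrt{e_j}\big)\Delta .$$
So $K_j\Delta^2\to0$ by (12). Using (13) again, we obtain, almost surely,
$$\|\hat f-m\|_\mu\to0,\qquad\|\hat f-g_j\|_n\to0,\qquad K_j\tau J^2(\hat f)\to0.\tag{14}$$

For fixed $g\in W$,
$$\|g-g_j\|_n^2\le\tau\sum_{i\le2^{j+1}}(g-g_j)^2(X_i).$$
The right-hand side has mean $2\|g-g_j\|_\mu^2$ and variance at most $C(\tau+e_j)$, which is summable in $j$. Thus $\limsup\|\hat f-g\|_n^2\le2\|g-m\|_\mu^2$ almost surely. Moreover, $R_n(g)\to R^*+\|g-m\|_\mu^2$. Letting $g$ run through a sequence that tends to $m$, we conclude that $R_n(\hat f)\to R^*$ almost surely.

Now let $f=\tilde m_{n,\lambda}$ with any $\lambda\ge c/n$. Then $J(f)\le J(\hat f)$, so (3) gives $\|f-\hat f\|_n^2\le R_n(f)-R_n(\hat f)$. By (13),
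$$\|f-\hat f\|_\mu^2\le9\big(R_n(f)-R_n(\hat f)\big)+CK_j\tau J^2(\hat f).$$
Together with (14), this proves (4).

Assume (a). For each $g\in W$ we have $R_n(\tilde m_{n,\lambda_n})\le R_n(g)+\lambda_nJ^2(g)$. Hence $\limsup R_n(\tilde m_{n,\lambda_n})\le R^*$ almost surely. The same holds for the tuned spline, because its empirical risk is at most $GCV(\lambda_n)+1/n$, and $\operatorname{tr}H_{\lambda_n}=O(n^\beta)$ by (7). Now (4) implies (b).

*Step 5.* If $\lambda_n\ge\delta>0$ along a subsequence, take $X$ uniform and $m$ continuous with $|m|\le1$ and $m\notin W$. Then $J_k^2(m_n)\le C/\delta$ along the subsequence. The set of functions satisfying this bound is closed in $L_2$ and does not contain $m$, so (c) fails.

It remains to treat the case $\liminf n\lambda_n=0$. We use only the following property. There are deterministic $\delta_n$ with $\liminf\delta_n=0$ such that, whenever $g\in W$ interpolates the data,
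$$J(m_n)\le J(g),\qquad R_n(m_n)\le\delta_n\big(1+J^2(g)/n\big).\tag{15}$$
The first inequality holds for every smoothing parameter. For $\tilde m_{n,\lambda_n}$, the second holds with $\delta_n=n\lambda_n$. For the tuned spline, compare with $\lambda'=\max\{\lambda_n,1/(n\log n)\}$. By (7), $R_n(m_n)\le4\lambda'J^2(g)+1/n$ for large $n$. This argument also covers tuning on $(0,\infty)$.

Choose cubes $B_0,B_1,\ldots\subset[0,1]^d$ and smooth functions $0\le\chi_l\le1$ with disjoint supports, such that $\chi_l=1$ on $B_l$. Objects belonging to $B_l$ carry the index $l$. Let $w_l,c_l$ be given by Lemma 3 with $K=1+J(\chi_lt_l^r)$. Fix a smooth function $\psi$ with $|\psi|\le2$, supported in $[-2,2]$, such that $\psi(u)=u^r$ on $[-1,1]$.

For integers $1=n_0<n_1<\cdots$ and positive numbers $\alpha_l\le2^{-l}$ and $\eta_l$, define
$$a_l=\frac{4^{-l}}{n_{l-1}},\qquad\epsilon_l^{2r}=\frac{\eta_l}{n_l},\qquad f_l=\alpha_l\chi_l\,\psi(t_l/\epsilon_l),$$
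$$\mu=a_0U_{B_0}+\sum_{l\ge1}a_l\Big(U_{S_l}+\frac1{n_l}U_{G_l}\Big),\qquad m=\sum_{l\ge1}f_l,\qquad Y=m(X).\tag{16}$$
Here $a_0\ge1/3$ is the remaining mass. The parameters are chosen successively, and $C_l$ denotes constants that depend neither on $n_l$ nor on later choices. We always take $n_l$ so large that
$$\epsilon_l\le w_l/2,\qquad\alpha_l\epsilon_l^{-r}\ge J(f_1+\dots+f_{l-1}).\tag{17}$$
Then $m$ is continuous and vanishes on each $G_l$.

Let $E_l$ be the event that none of the first $n_l$ design points lies in $G_l$ or in a cube $B_i$ with $i>l$. Then $\mathbf P(E_l^c)\le2\cdot4^{-l}$. On $E_l$ the data are interpolated by
$$h_l=f_1+\dots+f_{l-1}+\alpha_l\epsilon_l^{-r}\chi_lt_l^r .$$
This function satisfies $\Lambda_lh_l=\alpha_l$ and $J(h_l)\le K\alpha_l\epsilon_l^{-r}$.

*Step 6.* Take $\alpha_l=2^{-l}$ and $\eta_l=a_lc_l\alpha_l^2/l$, and write $n=n_l$. Suppose that $E_l$ occurs and $\|m_n-m\|_\mu^2<l$. Then
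$$\int m_n^2\,\mathrm dU_{G_l}<c_l\alpha_l^2\epsilon_l^{-2r}.$$
By Lemma 3, $\Lambda_lm_n<\alpha_l/2$. Hence $u=m_n-h_l$ satisfies
$$|\Lambda_lu|>\alpha_l/2.\tag{18}$$
Moreover, (15) and inequality (6) for the measure $U_{G_l}$ give $\|u\|^2\le C_ln$ and $\|u\|_n^2\le C_l\delta_n$.

Let $\omega=a_l^{-1}\pi(t_l/\epsilon_l)I_{S_l}$, so that $\Lambda_lf=\mathbf E\{f(X)\omega(X)\}$. Set
$$Z=\sup_{N_{1/n}(f)\le1}\big|\langle f,\omega\rangle_n-\Lambda_lf\big| .$$
By (7),
$$\mathbf EZ^2\le\frac{\|\omega\|_\infty^2}n\operatorname{tr}\Sigma(\Sigma+1/n)^{-1}\le C_ln^{\beta-1}.$$
By Lemma 2,
$$|\Lambda_lu|\le\|\omega\|_\infty\|u\|_n+ZN_{1/n}(u)\le C_l\big(\sqrt{\delta_n}+Z\sqrt{\delta_n+\kappa_n}\big).$$
Along a sequence on which $\delta_n\to0$, the right-hand side tends to zero in probability. The convergence is uniform in all later choices, because the constants in Lemmas 1 and 2 do not depend on $\mu$.

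We can therefore choose $n_l$ so that the right-hand side exceeds $\alpha_l/2$ with probability at most $2^{-l}$. By (18) and the Borel–Cantelli lemma, almost surely $\|m_{n_l}-m\|_\mu^2\ge l$ for all large $l$. □

**Proof of Theorem 2.** Part (a) was proved in Steps 5 and 6. For (b), let $z_l$ be the centre of $B_l$, and put $K=1+J(\chi_lt_l)$. There is a finite set $G_l\subset B_l\setminus\{z_l\}$ such that
$$\sup_{B_l}|\nabla f|\le\frac{J(f)}{4K}+C_l\max_{G_l}|f|,\qquad f\in W.\tag{19}$$
Indeed, suppose that for every $M$ this fails with $C_l=M$ and the first $M$ points of a dense sequence. Normalize the offending functions so that the left-hand side equals one. They are bounded in $W^k(B_l)$, which embeds compactly in $C^1(B_l)$. A subsequential limit vanishes on a dense set but has non-zero gradient, a contradiction.

Let $\epsilon_l^2=\eta_l/n_l$, and let $z_l'$ be $z_l$ shifted by $\epsilon_l$ in the last coordinate. With $a_l$ and $E_l$ as before, take
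$$\mu=a_0U_{\{z_0\}}+\sum_{l\ge1}a_l\Big(U_{\{z_l,z_l'\}}+\frac1{n_l}U_{G_l}\Big).\tag{20}$$
Let $m=\sum_lf_l$, where now $f_l$ is continuous, is supported in $B_l$, takes values in $[0,\alpha_l]$ with $\alpha_l=2^{-l}$, equals $\alpha_l$ at $z_l'$, and vanishes on $G_l\cup\{z_l\}$.

On $E_l$, the sample of size $n=n_l$ lies on at most $C_l$ atoms, each of mass at least $1/C_l$. The statements that follow hold on $E_l$, apart from an event whose probability tends to zero as $n_l\to\infty$.

Each of these atoms is hit at least $n/C_l$ times. The average responses at $z_l$ and $z_l'$ are $o(1)$ and $\alpha_l+o(1)$. Consequently the averages at all the atoms have an interpolant $g$ which is the sum of $(\alpha_l+o(1))\chi_lt_l/\epsilon_l$ and a function of norm at most $C_l$. Thus $J(g)\le K\alpha_l/\epsilon_l$. For all $f$,
$$R_n(f)=R_n(g)+\|f-g\|_n^2 .$$
It follows that $J(\tilde m_{n,\lambda})\le J(g)$ for all $\lambda$, and that $R_n(\tilde m_{n,\lambda})\to R_n(g)$ as $\lambda\to0$.

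If $X_i$ occurs $N$ times in the sample, then $(H_\lambda)_{ii}\ge(H_\lambda^2)_{ii}\ge N(H_\lambda)_{ii}^2$. Hence $(H_\lambda)_{ii}\le C_l/n$. Both criteria therefore equal $(1+o(1))R_n(\tilde m_{n,\lambda})$, uniformly in $\lambda$. Since $Y$ is bounded, the tuned spline $m_n$ satisfies $\|m_n-g\|_n=o(1)$, and so
$$m_n(z_l')-m_n(z_l)\ge\alpha_l/2 .$$
By (19), $\max_{G_l}|m_n|\ge1/(C_l\epsilon_l)$. The error is therefore at least $1/(C_l\eta_l)$, where these last constants do not depend on $\eta_l$.

Choose $\eta_l$ so that this bound exceeds $l$. Then choose $n_l$ so that the exceptional probability is at most $2^{-l}$. The Borel–Cantelli lemma completes the proof. □

**Proof of Theorem 3.** (a) We use the leave-one-out method; compare Zhang (2003) and Mourtada and Rosasco (2022). Take $N=n+1$ observations. Let $H$ and $\hat y$ be the smoothing matrix and the fitted values for the parameter $n\lambda/N$. Let $y_i$ be the value at $X_i$ of the spline with parameter $\lambda$ computed without observation $i$.

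That spline also solves the full problem when $Y_i$ is replaced by $y_i$. With $\varepsilon_i=Y_i-m(X_i)$, it follows that
$$(1-H_{ii})\big(y_i-m(X_i)\big)=\hat y_i-m(X_i)-H_{ii}\varepsilon_i .$$
Use this identity if $H_{ii}\le1/2$, and the truncation otherwise, to get
$$|T_Ly_i-m(X_i)|^2\le8|\hat y_i-m(X_i)|^2+4H_{ii}\varepsilon_i^2+8L^2H_{ii}.$$
Given the design, the average of $|\hat y_i-m(X_i)|^2$ over $i$ has expectation at most
$$\inf_g\{\|g-m\|_N^2+\lambda J^2(g)\}+L^2\operatorname{tr}H/N .$$
Exchangeability and (7) give the assertion.

(b) Write $\lambda=\lambda_n$, and let $g\in W_\mu$ attain $A(\lambda)$. Put $u=\tilde m_{n,\lambda}-g$ and $\Delta^2=\|u\|_n^2+\lambda J^2(u)$. By (6) and (9), $N_\lambda^2(u)\le C\kappa_n\Delta^2$ with probability tending to one. Hence (2) gives
$$\Delta\le C\sqrt{\kappa_n}\sup_{N_\lambda(f)\le1}\langle Y-m,f\rangle_n+\|m-g\|_n+\sqrt\lambda\,J(g).$$
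By (7), the supremum has second moment at most $CL^2\lambda^{-\beta}/n$. Since $\kappa_n=O_P(1)$, the assertion follows.

(c) Use (16) with $\eta_l=1$ and $\alpha_l=\theta_ln_l^{-s/2}$, where $\theta_l\le2^{-l}$ is fixed before $n_l$. Since $s<1$, (17) holds for large $n_l$.

We first check smoothness. The Hölder norm of order $rs$ of $f_l$ is at most $C_l\alpha_l\epsilon_l^{-rs}=C_l\theta_l$. Further, $f_l$ agrees $\mu$-almost everywhere with
$$\alpha_l\epsilon_l^{-r}(w_l/2)^r\chi_l\,\psi(2t_l/w_l),$$
whose squared penalty is at most $C_l\alpha_l^2n_l$. Comparing with this function and with zero, we see that the approximation error of $f_l$ is at most
$$C_l\alpha_l^2\min(1,n_l\lambda)\le C_l\theta_l^2\lambda^s .$$
These constants do not depend on $\theta_l$. As a function of $m$, $A(\lambda)^{1/2}$ is a continuous seminorm on $L_2(\mu)$. If the $\theta_l$ decrease quickly enough, then $m$ is $rs$-smooth and $A(\lambda)\le\lambda^s$.

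On $E_l$, every spline $f=\tilde m_{n_l,\lambda}$ satisfies $J(f)\le J(h_l)$. If $\Lambda_lf<\alpha_l/2$, then, because $\Lambda_lm=\alpha_l$, the error on $S_l$ is at least $ca_l\alpha_l^2$. Otherwise Lemma 3 shows that the error on $G_l$ is at least $a_lc_l\alpha_l^2$. In both cases
$$\|f-m\|_\mu^2\ge n_l^{-s}/C_l .$$
Choose $n_l$ with $b_{n_l}\le1/C_l$, and apply the Borel–Cantelli lemma. □

**Proof of Theorem 4.** The upper bound is trivial if $\mu$ is a point mass. Otherwise the spline is unique with probability tending to one. Write it as $f_1+f_2$, where $f_1$ and $f_2$ are the splines for the responses $m(X_i)$ and $Y_i-m(X_i)$.

*Step 1.* Let $1\le p\le2$ and $\lambda\le1$. Apply (9) to the Sobolev space of order one. With probability tending to one,
$$\|u\|_\mu^2\le3\|u\|_n^2+O_P(1/n)\int_0^1u'(x)^2\,\mathrm dx,$$
uniformly in $u\in W^1([0,1])$. By (5), $\|f_1-m\|_n^2\le C\lambda^{p/2}$. By Lemma 4, $(f_1-m)'$ is uniformly bounded. Hence
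$$\|f_1-m\|_\mu^2=O_P(\lambda^{p/2}+1/n).$$

Given the design, $\|f_2\|_n^2$ has expectation at most $C\lambda^{-1/4}/n$, by (7). By (6) and (9), with probability tending to one,
$$\|f'\|_\infty^2\le C\lambda^{-1}\big(\|f\|_n^2+\lambda J^2(f)\big)\qquad\text{for all }f\in W .$$
Let $q_x$ represent the functional $f\mapsto f'(x)$ with respect to the form in brackets. Then $\|q_x\|_n^2\le C/\lambda$ and $f_2'(x)=\langle Y-m,q_x\rangle_n$. The conditional second moment of $f_2'(x)$ is therefore at most $C/(n\lambda)$. Altogether,
$$\|\tilde m_{n,\lambda}-m\|_\mu^2=O_P\Big(\lambda^{p/2}+\frac1{n\lambda^{1/4}}+\frac1{n^2\lambda}\Big).$$
For $\lambda=n^{-4/(2p+1)}$ and $p\ge1$, all three terms are $O(n^{-2p/(2p+1)})$.

*Step 2.* Let $p<1$, and let $(\lambda_n)$ be arbitrary. Write $n=n_l$ and $h=n^{-1/(p+2)}$. Use the design (20) with $\epsilon_l^2=h^4\log n$, and with $U_{\{z_0\}}$ replaced by $U_{B_0}$, where $B_0=[0,1/2]$. Take standard normal noise and the $p$-smooth function
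$$m(x)=\chi_0(x)\sum_{i\ge1}2^{-ip}\cos(2^{i+1}\pi x),$$
where $\pi$ now denotes the usual constant.

Suppose first that $\lambda_n\ge h^4$. By (5) and the monotonicity of the penalty, $J(f_1)\le Ch^{p-2}$. Two integrations by parts show that the coefficient of $f_1$ at $\cos(2^{i+1}\pi x)$ on $B_0$ is at most $C4^{-i}J(f_1)$ in absolute value. Thus
$$\|f_1-m\|_\mu\ge c2^{-ip}-C4^{-i}h^{p-2}.$$
Taking $2^{-i}$ comparable to a small multiple of $h$ gives $\|f_1-m\|_\mu^2\ge ch^{2p}$. The noise is symmetric, so $f_1+f_2$ obeys the same lower bound with conditional probability at least $1/2$.

Suppose next that $\lambda_n<h^4$. Let $f_3$ be the spline for the responses $I_{\{X_i=z_l'\}}$. On $E_l$ these responses are interpolated by $g=\chi_lt_l/\epsilon_l$. Hence
$$J(f_3)\le K/\epsilon_l,\qquad\|f_3-g\|_n^2\le K^2/\log n .$$
As in the proof of Theorem 2, $f_3(z_l')-f_3(z_l)\ge1/2$ outside an event whose probability tends to zero. By (19), $|f_3(x)|\ge1/(C_l\epsilon_l)$ for some $x\in G_l$.

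The number $f_3(x)$ is a sum of at most $n$ of the weights of the linear estimate $\tilde m_{n,\lambda_n}(x)$. Given the design, this estimate is therefore normal with variance at least $1/(C_ln\epsilon_l^2)$. With conditional probability at least $1/2$, its absolute value exceeds half its standard deviation. Since $m(x)=0$, the error is then at least
$$\frac1{C_ln^2\epsilon_l^2}=\frac{h^{2p}}{C_l\log n}.$$

If the $n_l$ increase quickly enough, then in both cases, for all large $l$,
$$\mathbf P\Big\{\|\tilde m_{n,\lambda_n}-m\|_\mu^2\ge\frac{n^{-2p/(p+2)}}{(\log n)^2}\Big\}\ge\frac13 .$$
For $p<1$ we have $2p/(p+2)<2p/(2p+1)$, so the optimal rate is not attained. □
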